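\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\rB}{\mathrm B}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{\bf Secondary weighted entropy rates and\\ a nonlinear strong Szeg\H o theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

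\begin{document}
\maketitle

\begin{abstract}
The weighted entropy of a string $(X_0,\dots,X_{n-1})$ with a multiplicative weight function $\prod_j\vp(x_j)$ is closely tied to the mean weight $\Xi_n=\E\prod_j\vp(X_j)$. We study $\Xi_n$ to second order for a log-concave $\vp$ and a stationary Gaussian sequence whose spectral measure $\mu$ has absolutely continuous part $f$. No Markov property, rate of decay of correlations or continuity of $f$ is assumed.

Let $-\log\vp$ be even and uniformly convex, with bounded continuous derivatives of orders two to five. Then, for every $\mu$, we have $\Xi_n\sim K\lambda^n$ with $K,\lambda>0$ if and only if $\mu$ is absolutely continuous and $\log(1+f)\in H^{1/2}$. For a Gaussian $\vp$ this is the criterion in the sharp form of the strong Szeg\H o theorem. When the criterion fails, the second-order term diverges, and we identify it asymptotically through a Toeplitz determinant with a modified symbol. The same results hold for even compactly supported $\vp$, such as the indicator of an interval, if $f$ is bounded away from zero. For a spectral density bounded away from zero and infinity, $\Xi_n\sim K\lambda^n$ holds for all log-concave $\vp$, even or not, if and only if three explicit series in the covariances converge. Under a non-degeneracy condition, these criteria decide when the secondary weighted entropy rate of Suhov and Stuhl exists and is non-zero.
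\end{abstract}

\section{Introduction}

This paper aims to determine when a Gaussian source with infinite memory has a secondary weighted entropy rate, and what takes the place of this rate when it degenerates. Primary and secondary rates were introduced by Suhov and Stuhl \cite{SS}. We deal with their multiplicative case.

Let $(X_i,\,i\in\Z)$ be a real centred stationary Gaussian sequence, with covariances $r_k=\E X_0X_k=\int e^{\mathrm ik\theta}\mu(d\theta)$. Integrals of functions on the circle are taken against $d\theta/2\pi$, and $f$ is the density of the absolutely continuous part of $\mu$. A function $g$ is identified with the measure $g\,d\theta/2\pi$, so that $\mu+g$ makes sense. We call $\mu$ \emph{bounded} if $\mu=f\in L^\infty$.

A function $\vp\ge0$ on $\R$ defines the multiplicative weight function (WF) $\phi_n(x)=\prod_{0\le j<n}\vp(x_j)$. With $\mathbf X=(X_0,\dots,X_{n-1})$, put
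\begin{equation}
\Xi_n=\E\,\phi_n(\mathbf X),\qquad H^{\rm w}_n=-\E\big[\phi_n(\mathbf X)\log p_n(\mathbf X)\big].
\end{equation}
The second quantity, defined when $\mathbf X$ has a density $p_n$, is the weighted entropy (WE). The \emph{weighted law} is the probability measure with density $\phi_n/\Xi_n$ relative to the law of $\mathbf X$. The primary and secondary rates are
\begin{equation}\label{rates}
\rB_0=\lim_{n\to\infty}\frac1n\log|H^{\rm w}_n|,\qquad
\rB_1=\lim_{n\to\infty}\frac{H^{\rm w}_n}{n\,e^{(n-1)\rB_0}}.
\end{equation}
A positive sequence is \emph{purely exponential} if it is asymptotic to $K\lambda^n$ with $K,\lambda\in(0,\infty)$. In our setting $H^{\rm w}_n/(n\Xi_n)$ has a limit when $\log f$ is integrable. So the question about $\rB_1$ is whether $\Xi_n$ is purely exponential.

In \cite{SS} both rates are obtained for a class of Markov chains, by means of the Krein--Rutman theorem, and explicit calculations are made for Gaussian WFs. Non-Markov sources with a non-compact alphabet are left there for further work. For Gaussian sequences a good deal is known at the first order. The large deviation principle of Donsker and Varadhan \cite{DV} covers continuous log-integrable spectral densities; it can fail for discontinuous ones, cf.\ \cite{BD}. If $\vp$ is the indicator of a half-line or of a symmetric interval, $\Xi_n$ is a persistence or a ball probability. The exponents of these probabilities are studied under weak spectral assumptions in \cite{FFM}, and bounds through Toeplitz forms appear in \cite{W}. At the second order a necessary and sufficient condition is known for centred Gaussian WFs, where $\Xi_n$ is a power of a Toeplitz determinant. It is the strong Szeg\H o theorem in the form due to Ibragimov and Golinskii \cite{I,GI}; see \cite{Si}. We show that the same condition is the right one for a wide class of even log-concave WFs, for which no determinantal formula is available.

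Two ingredients of the proof have well-known ancestors. Correlations of a log-concave measure are represented through its Langevin dynamics, in the spirit of Helffer--Sj\"ostrand \cite{HS} and Naddaf--Spencer \cite{NS}. The weighted law is compared with a Gaussian law having the same self-energy, as in the Luttinger--Ward formalism \cite{LW}. The main new step is an estimate saying that, when a string is cut into blocks, the self-energy changes by much less than the inverse covariance does (Lemmas \ref{diffuse} and \ref{self}).

Section 2 states the results. Section 3 collects facts about Toeplitz matrices. Section 4 gives the primary rate and the divergent part of the correction. Section 5 treats the convergent case and proves the criteria.

\section{Log-concave WFs and their Gaussian counterparts}

Write $T_n(\mu)=(r_{i-j})_{0\le i,j<n}$ and $D_n(\mu)=\det T_n(\mu)$. If a measure $\nu$ has absolutely continuous part $g$ with $\log g$ integrable, put
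\[
\cI_n(\nu)=\log D_n(\nu)-n\int\log g,\qquad\hbox{and let}\quad \cI_n=\cI_n(\mu+1).
\]
The space $H^{1/2}$ consists of the functions whose Fourier coefficients satisfy $\sum|k||g_k|^2<\infty$. We use the following classical result; see \cite{Si} and \cite[Chapters 2 and 6]{Si2}.

\medskip\noindent
{\bf Theorem (Szeg\H o, Verblunsky, Ibragimov, Golinskii).} {\sl The sequence $\cI_n(\nu)$ is non-negative, non-decreasing and $o(n)$. It is bounded if and only if $\nu$ is absolutely continuous and $\log g\in H^{1/2}$.}
\medskip

Three examples suggest what to expect. Let $\one$ be the vector of ones and $V_n=\Var(X_0+\dots+X_{n-1})$. Then
\begin{equation}\label{three}
\begin{array}{ll}
\vp(x)=e^{x}: & \log\Xi_n=\frac12V_n,\\[2pt]
\vp(x)=e^{-x^2/2}: & \log\Xi_n=-\frac12\log D_n(\mu+1),\\[2pt]
\vp(x)=e^{-(x-1)^2/2}:\quad & \log\Xi_n=-\frac12\log D_n(\mu+1)-\frac12\la\one,T_n(\mu+1)^{-1}\one\ra .
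\end{array}
\end{equation}
If $V_n/n\to\sigma^2<\infty$, we set
\begin{equation}\label{tk}
t_k=\frac12\Big(\sigma^2-\sum_{|j|\le k}r_j\Big),\quad k\ge0,\qquad\hbox{so that}\quad V_n-\sigma^2n=-2\sum_{k<n}t_k .
\end{equation}
When the series $\sum r_k$ converges, $\sigma^2$ exists and $t_k=\sum_{j>k}r_j$.

From now on $\vp$ is log-concave and positive on some interval. The pair $(\mu,\vp)$ is \emph{admissible} if one of the following holds.
\begin{description}
\item[{\rm(S)}] \emph{Smooth WF.} Here $\vp=e^{-U}$ with $U\in C^5$, $U''>0$ and $U'',\dots,U^{(5)}$ bounded. In addition, $\inf U''>0$ or $\mu$ is bounded.
\item[{\rm(W)}] \emph{White noise component.} Here $\operatorname{ess\,inf}f>0$ and $\vp$ is not of the form $e^{cx+c'}$. In addition, $\vp$ has compact support or $\mu$ is bounded.
\end{description}
Note that (S) with $\inf U''>0$ puts no restriction on $\mu$.

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. For vectors in $\R^n$, $v_n\approx v_n'$ means $\|v_n-v_n'\|^2=o(n)$. For $n\times n$ matrices, $Y_n\approx Y_n'$ means $\|Y_n-Y_n'\|_2^2=o(n)$. The results fall into two groups.

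\medskip
(A) An admissible WF acts, to second order, like a Gaussian one.

\begin{theorem}\label{main}
Let $(\mu,\vp)$ be admissible. Assume that either

{\rm(E)} $\vp$ is even, or\quad {\rm(N)} $\mu$ is bounded and $V_n/n\to\sigma^2$.

\noindent In case {\rm(E)} omit all terms and conditions below that involve $b$ or $t_k$. There are real numbers $\rB_0,b$ and a bounded even function $\rho\ge0$, with $\operatorname{ess\,inf}(f+\rho)>0$, such that the expansion
\begin{equation}\label{expansion}
\log\Xi_n=n\rB_0+\frac{b^2}2(V_n-\sigma^2n)-\frac12\,\cI_n(\mu+\rho)+R_n
\end{equation}
has the following properties.
\begin{description}
\item[{\rm(i)}] $R_n=o(\cI_n)+O\big(1+\sum_{k<n}t_k^2\big)$, and $n^{-1}\log\Xi_n\to\rB_0$. If $\cI_n\to\infty$, then $\cI_n(\mu+\rho)\asymp\cI_n$.
\item[{\rm(ii)}] If $\cI_n$ is bounded and $\sum t_k^2<\infty$, then $R_n$ and $\cI_n(\mu+\rho)$ have finite limits.
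\item[{\rm(iii)}] The weighted law has mean $\approx b\sigma^2\one$ and covariance $\approx T_n\big(f\rho/(f+\rho)\big)$. If $\log f$ is integrable, then
\[
\frac{H^{\rm w}_n}{n\,\Xi_n}\longrightarrow h:=\frac12\Big[\int\log(2\pi f)+\int\frac{\rho}{f+\rho}+b^2\sigma^2\Big].
\]
\end{description}
\end{theorem}

(B) Consequently, the three WFs in \eqref{three} decide the question for the others.

\begin{theorem}\label{even}
Let $(\mu,\vp)$ be admissible and $\vp$ even. Then $\Xi_n$ is purely exponential if and only if $\mu$ is absolutely continuous and $\log(1+f)\in H^{1/2}$. Otherwise
\[
n\rB_0-\log\Xi_n\sim\tfrac12\,\cI_n(\mu+\rho)\asymp\cI_n\longrightarrow\infty .
\]
\end{theorem}

\begin{theorem}\label{series}
Let $\mu$ be bounded. The sequence $\Xi_n$ is purely exponential for all three WFs in \eqref{three} if and only if the tails $t_k=\sum_{j>k}r_j$ exist and the three series
\begin{equation}\label{3s}
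\sum_{k\ge1}k\,r_k^2,\qquad\sum_{k\ge0}t_k,\qquad\sum_{k\ge0}t_k^2
\end{equation}
converge. In that case it is purely exponential for every admissible $\vp$. In particular, if also $\operatorname{ess\,inf}f>0$, convergence of \eqref{3s} is necessary and sufficient for $\Xi_n$ to be purely exponential for all log-concave $\vp$.
\end{theorem}

\begin{remark}
Suppose, in Theorem \ref{main}, that $\log f$ is integrable and $h\neq0$. Then $\rB_0$ is the primary rate in \eqref{rates}, and a finite non-zero secondary rate exists exactly when $\Xi_n\sim Ke^{n\rB_0}$. Its value is $\rB_1=Khe^{\rB_0}$.
\end{remark}

\begin{remark}
Condition \eqref{3s} allows slow decay. Take $r_0=1$. For $j\ge1$ let the values of $r$ at $4^j-1,4^j,4^j+1$ be $c\,2^{-j}j^{-1}(1,-2,1)$, with $c>0$ small, and let $r$ vanish at all other positive lags. Then $\frac12\le f\le\frac32$ and the three series converge, although $|r_k|$ is of order $k^{-1/2}/\log k$ along a subsequence.
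\end{remark}

\begin{remark}
We obtain no closed formula for $K$ or $\rho$, although (iii) determines $\rho$ on $\{f>0\}$ from the weighted law. Non-smooth WFs with $\operatorname{ess\,inf}f=0$ are not covered, nor are non-even WFs with unbounded $\mu$.
\end{remark}

\section{Toeplitz matrices and cuts}

Throughout this section $\nu=\mu+1$, with $\mu$ arbitrary, and $a=1/(1+f)$. For finite $\Lambda\subset\Z$ let $T_\Lambda\ge I$ be the covariance matrix of $\nu$ on $\Lambda$. For an interval $\Lambda$ put $A_\Lambda=T_\Lambda^{-1}$, and let $A_n=A_{[0,n)}$. When convenient, vectors and matrices are extended by zero to $\ell^2(\Z)$, whose standard basis is $(\be_i)$. The symbol $\circ$ denotes the entrywise product. Positive constants $c,C$ may change from line to line and never depend on the lengths of intervals.

\subsection{Locality}

Consider a family of matrices, each indexed by a finite interval. Call it \emph{local} if the operator norms are bounded and
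\[
\sup_Q\,\sup_i\sum_{j:\,|j-i|>R}(Q_{ij}^2+Q_{ji}^2)\longrightarrow0\qquad(R\to\infty).
\]
Uniformly bounded diagonal matrices form a local family. Locality is preserved by transposition, direct sums, sums of two families and closed convex hulls. It is also preserved by products of two families: split $Q'\be_i$ into a part supported near $i$ and a part of small norm, and apply $Q$. Finally, a family is local if, for each $\eta>0$, it lies within $\eta$ in operator norm of a local family.

For $i\in\Lambda$ define
\[
\delta_\Lambda(i)=\int a-(A_\Lambda)_{ii},\qquad d_n=\sum_{0\le i<n}\delta_{[0,n)}(i).
\]

\begin{lemma}\label{strong}
If the endpoints of finite intervals $\Lambda_j$ converge to those of a possibly infinite interval $\Lambda$, then $A_{\Lambda_j}$ converges strongly to an operator $A_\Lambda$ depending only on $\Lambda$. The operator $A_\Z$ is the convolution with symbol $a$. The matrices $A_\Lambda$ form a local family. Further, $0\le\delta_\Lambda(i)\le1$, and $\delta_\Lambda(i)\to0$ uniformly as $\operatorname{dist}(i,\Lambda^c)\to\infty$. In particular, $d_n=o(n)$ and $A_n\approx T_n(a)$.
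\end{lemma}

\begin{proof}
Let $v\in\ell^2$ have Fourier series $\hat v$. Let $v^*\in L^2(\nu)$ equal $a\hat v$ almost everywhere and vanish on a null set carrying the singular part of $\nu$. Then $\la\hat u,v^*\ra_{L^2(\nu)}=\la u,v\ra$ for finitely supported $u$. Hence the Fourier series of $A_\Lambda v$ is the orthogonal projection of $v^*$ onto the span of $e^{\mathrm ij\theta}$, $j\in\Lambda$.

The intervals $\Lambda_j$ eventually lie in $\Lambda$ and exhaust it. So the projections converge in $L^2(\nu)$, and therefore in $L^2(d\theta)$. For $\Lambda=\Z$ the limit is $v^*$. Any sequence of intervals containing $0$ has a subsequence with convergent endpoints. Thus $\{A_\Lambda\be_0\}$ is relatively compact in $\ell^2$, which gives locality. Finally, $\delta_\Lambda(i)$ is the squared distance in $L^2(\nu)$ from $\be_i^*$ to its projection.
\end{proof}

For a bounded even function $g$, let $L(g)$ be the convolution with symbol $g$, and let $\Pi$ be the coordinate projection onto $[0,n)$. Put
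\[
\omega_n(g)=\sum_{l\in\Z}\min(|l|,n)\,g_l^2=\|(I-\Pi)L(g)\Pi\|_2^2=\tfrac12\|\Pi L(g)-L(g)\Pi\|_2^2=o(n).
\]
The last two expressions give
\begin{equation}\label{calculus}
\|T_n(g')T_n(g)-T_n(g'g)\|_2^2\le\|g'\|_\infty^2\,\omega_n(g),\qquad
\omega_n(1/g)\le\|1/g\|_\infty^4\,\omega_n(g).
\end{equation}
So, up to $\approx$, products and bounded inverses of Toeplitz matrices can be computed on symbols.

\subsection{Cutting an interval into blocks}

Cut $\Lambda$ into consecutive intervals $J$, called blocks. Write
\[
B=A_\Lambda-\bigoplus_JA_J=\Delta+\Theta,
\]
where $\Delta$ is the block-diagonal part of $B$. With $A=A_\Lambda$, the Schur complement formula gives $\Delta_{JJ}=A_{JJ^c}(A_{J^cJ^c})^{-1}A_{J^cJ}\ge A_{JJ^c}A_{J^cJ}$. Therefore
\begin{equation}\label{cut}
0\le\Delta\le I,\qquad\|\Theta\be_i\|^2\le\Delta_{ii}\le\delta_J(i)\quad(i\in J),\qquad
\|B\|_2^2\le2\tr\Delta\le2\sum_Jd_{|J|}.
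\end{equation}
Let $B_{n,k}=A_{kn}-A_n^{\oplus k}$. For a local family $\cQ$ introduce the seminorm
\[
|B|_\cQ=\sup_{Q,Q',Q''\in\cQ}\|Q\circ(Q'BQ'')\|_2\le C\|B\|_2,
\]
where the matrices have the same index set as $B$. The next lemma shows that this seminorm hardly sees a cut.

\begin{lemma}\label{diffuse}
Put $\eps_n=\sup_k|B_{n,k}|_\cQ^2/k$. Then $\eps_n\le Cd_n$. Moreover, for every $\eta>0$ there is $C_\eta$ such that $\eps_n\le\eta d_n+C_\eta$ for all $n$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{cut}. For the second, write $B=B_{n,k}$. Choose $R$ so that $|Q_{ij}|\le\eta$ whenever $Q\in\cQ$ and $|i-j|>R$. These pairs $(i,j)$ contribute at most $C\eta^2kd_n$ to $\|Q\circ(Q'BQ'')\|_2^2$.

Now let $|i-j|\le R$. The pairs with $i$ within $R'>R$ of an end of its block contribute at most $Ck(2R+1)(R'+1)$. For any other pair let $\Pi_i$ be the projection onto the block of $i$, and put $u_i=Q'^{\rm T}\be_i$, $v_j=Q''\be_j$. Set $\eta'=\eta/\sqrt{2R+1}$. If $R'$ is large, then
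\[
\|(I-\Pi_i)u_i\|\le\eta',\qquad\|(I-\Pi_i)v_j\|\le\eta',\qquad\la u_i,\Delta u_i\ra^{1/2}\le\eta'.
\]
The first two bounds come from locality. For the third, note that $u_i$ is within $\eta'/2$ of a bounded vector supported in a fixed window around $i$. The trace of $\Delta$ over that window is small by \eqref{cut} and Lemma \ref{strong}.

Since $\Pi_i\Theta\Pi_i=0$, we obtain
\[
|\la u_i,Bv_j\ra|\le\eta'\Big(\la v_j,\Delta v_j\ra^{1/2}+\|\Theta\Pi_iu_i\|+\|\Theta v_j\|\Big).
\]
The vectors $\Pi_iu_i$ are the columns of the block-diagonal part of $Q'^{\rm T}$, whose norm is at most $\|Q'\|$. Squaring and summing over the pairs thus gives at most $C\eta^2(\tr\Delta+\|\Theta\|_2^2)\le C\eta^2kd_n$. Here $C$ does not depend on $\eta$, and the lemma follows.
\end{proof}

\subsection{Comparison of determinants}

\begin{lemma}\label{gauss}
{\rm(a)} We have $d_n\le2\cI_n$. If $\mu$ is bounded, then $\cI_n\asymp\omega_n(f)$.

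{\rm(b)} Let $g$ be even, $0\le g\le M$, and put $\gamma_n=\omega_n(g)+\sqrt{\omega_n(g)d_n}$. Then
\begin{gather}
\Big|\log D_{kn}(\nu+g)-\log\det\big(T_{kn}(\nu)+T_n(g)^{\oplus k}\big)\Big|\le Ck\gamma_n,\label{uncut}\\
(1+M)^{-2}\cI_n-C\gamma_n\le\cI_n(\nu+g)\le\cI_n+C\gamma_n.\label{compare}
\end{gather}
\end{lemma}

\begin{proof}
Split a matrix $Y\ge I$ into two blocks. Let $Y_0$ be its block-diagonal part, $E=Y-Y_0$ and $Y_t=Y_0+tE$. Changing the sign of one block conjugates $Y_t$ to $Y_{-t}$ and $E$ to $-E$. Hence $Y_t\ge I$ for $|t|\le1$, and $2\tr EY_t^{-1}=\tr E(Y_t^{-1}-Y_{-t}^{-1})$. By the resolvent identity,
\begin{equation}\label{iota}
\iota(Y):=\log\det Y_0-\log\det Y=\int_0^1t\,\tr\big(EY_t^{-1}EY_{-t}^{-1}\big)\,dt .
\end{equation}
The trace is monotone in each of the two inverses. So $\iota(Y)\asymp\|E\|_2^2$ if $Y\le CI$. Also, for block-diagonal $N$ with $0\le N\le MI$,
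\begin{equation}\label{iota2}
(1+M)^{-2}\iota(Y)\le\iota(Y+N)\le\iota(Y).
\end{equation}
Next, differentiating along a segment shows that
\begin{equation}\label{trdet}
\tr(W'-W)\le\log\det W'-\log\det W\qquad\hbox{for }0<W\le W'\le I.
\end{equation}
Apply this to $W=(Y_{JJ})^{-1}$ and $W'=(Y^{-1})_{JJ}$ for both blocks $J$. It gives $\tr Y^{-1}-\tr Y_0^{-1}\le2\iota(Y)$.

Split $T_{jn}(\nu)$ into blocks of sizes $(j-1)n$ and $n$. Then $\sum_{j=2}^k\iota(T_{jn}(\nu))=k\cI_n-\cI_{kn}$. The last trace bound yields $kd_n-d_{kn}\le2(k\cI_n-\cI_{kn})$. For bounded $\mu$ the same sum is comparable with $\|T_{kn}(f)-T_n(f)^{\oplus k}\|_2^2=k\omega_n(f)+o(k)$. Dividing by $k$ and letting $k\to\infty$ proves (a).

For (b), let $N_t$ run linearly from $N_0=T_n(g)^{\oplus k}$ to $N_1=T_{kn}(g)$, so that $\|N_1-N_0\|_2^2\le k\omega_n(g)$. The derivative of $\log\det(T_{kn}(\nu)+N_t)$ is $\tr[(N_1-N_0)(T_{kn}(\nu)+N_t)^{-1}]$. We may subtract the block-diagonal matrix $(T_n(\nu)^{\oplus k}+N_0)^{-1}$ from the inverse without changing this trace. For $T\ge I$ and $0\le N\le MI$ we have
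\[
(T+N)^{-1}=T^{-1}(I+NT^{-1})^{-1},\qquad\|(I+NT^{-1})^{-1}\|=\|I-N(T+N)^{-1}\|\le1+M.
\]
So the two inverses differ by at most $C(\|B_{n,k}\|_2+\|N_1-N_0\|_2)$ in Hilbert--Schmidt norm. This proves \eqref{uncut}. Finally, sum \eqref{iota2} over the same splittings as before, use \eqref{uncut}, divide by $k$ and let $k\to\infty$. This gives \eqref{compare}.
\end{proof}

Multiplying a measure by a constant does not change $\cI_n(\cdot)$. Taking constant $g$ in \eqref{compare}, we get
\begin{equation}\label{anyc}
\cI_n(\mu+c)\asymp\cI_n\qquad\hbox{for each }c>0.
\end{equation}

\begin{lemma}\label{tight}
If $\cI_n$ is bounded, then
\begin{equation}\label{T}
\lim_{R\to\infty}\ \sup_n\sum_{R\le i<n-R}\delta_{[0,n)}(i)=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $J=[R,n-R)$. For $L\ge R$ let $\Lambda_L$ be $J$ with a margin of length $L$ added on each side, and put $W_L=(A_{\Lambda_L})_{JJ}$. Jacobi's identity $\det W_L=\det T_{\Lambda_L\setminus J}/\det T_{\Lambda_L}$ gives
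\[
\log\det W_L=2\cI_L-\iota(T_{\Lambda_L\setminus J})-\cI_{|J|+2L}-|J|\int\log(1+f).
\]
Here $\iota(T_{\Lambda_L\setminus J})$ is twice the mutual information between the two margins, so it is non-decreasing in $L$. Since $W_R\le W_L\le I$, \eqref{trdet} gives $\tr(W_L-W_R)\le2(\cI_L-\cI_R)$. As $L\to\infty$, the left side tends to the sum in \eqref{T}.
\end{proof}

\section{Primary rates and the correction term}

\subsection{Reduction to a smooth WF}\label{reduction}

Assume (W), and let $s=\frac12\operatorname{ess\,inf}f$. Then $X$ is the sum of a sequence $X'$ with spectral measure $\mu-s$ and an independent white noise of variance $s$. Integrating out the noise replaces $(\mu,\vp)$ by $(\mu-s,e^{-U})$, where $e^{-U}$ is the convolution of $\vp$ with the $N(0,s)$ density. This does not change $\Xi_n$.

The new pair satisfies (S). To see this, let $k_j(x)$ be the cumulants of the log-concave density proportional to $\vp(u)e^{-(u-x)^2/2s}$. Then $U''=s^{-1}-s^{-2}k_2$, and $U^{(j)}=-s^{-j}k_j$ for $j\ge3$. We have $k_2\le s$, and the higher cumulants of a log-concave law are bounded in terms of its variance.

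Strict convexity follows from the Brascamp--Lieb inequality \cite{BL}: under a density $e^{-V}$ with $\nabla^2V>0$,
\[
\Var\xi\le\E\la\nabla\xi,(\nabla^2V)^{-1}\nabla\xi\ra .
\]
Smooth $\vp$ in two steps of variance $s/2$. The first step gives $e^{-U_1}$ with $U_1$ convex, and $U_1$ is not affine because $\vp$ is not exponential. In the second step the relevant variance is at most the mean of $(2/s+U_1'')^{-1}$, which is less than $s/2$. Hence $U''>0$. If $\vp$ has compact support, then $k_2(x)\to0$ as $|x|\to\infty$, so $\inf U''>0$.

After multiplying $X$ by a constant we may also assume $U''\le\frac12$. By \eqref{anyc}, assertions (i) and (ii) of Theorem \ref{main} transfer back through both operations. In the first operation, the function $\rho'$ found for $\mu-s$ is replaced by $\rho=\rho'-s$. We check that $\rho\ge0$, and transfer (iii), in Section \ref{WE}. \emph{Unless stated otherwise, we now assume {\rm(S)} and $U''\le\frac12$.}

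Fix a real parameter $\beta$, to be chosen later, and put $\psi(x)=x^2/2-U(x)-\beta x$. Let $\cA$ be the local family of convex combinations of the matrices $\bigoplus_JA_J$ arising from cuts of a common interval. For $A\in\cA$ we always write $P=I-A$. By (S), there is $\kappa>0$ such that
\begin{equation}\label{kappa}
\tfrac12\le\psi''\le1,\qquad\|P\|\,\sup\psi''\le1-\kappa\qquad(A\in\cA).
\end{equation}
Define
\[
F(A,y)=\log\E\exp\sum_i\psi(x_i),\qquad x\sim N(y,P).
\]
Let $\E_*$, $\Cov_*$ refer to the law of $x$ tilted by $\exp\sum\psi(x_i)$. Absorbing the factor $\exp(-\|x\|^2/2+\beta\la\one,x\ra)$ into the law of $\mathbf X$ gives
\begin{equation}\label{XiF}
\log\Xi_n=-\tfrac12\log D_n(\nu)+\tfrac12\beta^2\la\one,P_n\one\ra+F(A_n,y_n),\qquad P_n=I-A_n,\quad y_n=\beta P_n\one .
\end{equation}
The tilted law at $(A_n,y_n)$ is exactly the weighted law.

Denote the first four derivatives of $F$ in $y$ by $w,G,F_3,F_4$. With $D=\diag\psi''(x_i)$, differentiation and Gaussian integration by parts give
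\begin{equation}\label{moments}
w=\E_*\psi'(x),\quad G=\E_*D+\Cov_*\psi'(x),\quad\E_*x=y+Pw,\quad\Cov_*x=P+PGP.
\end{equation}
Write $x=y+P^{1/2}u$. The tilted law of $u$ has a potential with Hessian $I-P^{1/2}DP^{1/2}\ge\kappa I$. The Brascamp--Lieb inequality and the Woodbury identity yield
\begin{equation}\label{Gbounds}
\tfrac12I\le G\le\E_*(D^{-1}-P)^{-1}\le\kappa^{-1}I,\qquad\hbox{where}\quad D^{-1}-P\ge A+\diag U''(x_i).
\end{equation}

Square brackets will denote contraction of a tensor with a vector or a matrix. Thus $F_3[B]$ is a vector, while $F_3[v]$ and $F_4[B]$ are matrices. The function $e^F$ satisfies the heat equation in $(P,y)$. So, along a path with $\dot A=B$ and $\dot y=v$,
\begin{equation}\label{flow}
\begin{aligned}
\dot F&=\la v,w\ra-\tfrac12\tr BG-\tfrac12\la w,Bw\ra,\\
\dot w&=G(v-Bw)-\tfrac12F_3[B],\\
\dot G&=F_3[v-Bw]-GBG-\tfrac12F_4[B].
\end{aligned}
\end{equation}

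\subsection{Higher derivatives and the self-energy}

\begin{lemma}\label{trees}
There is a local family $\cQ$ such that the following holds for all $A\in\cA$, $y$ and $\beta$. The matrix $G$ belongs to $\cQ$. The tensor $F_3$ lies in the closed convex hull of the forms $\la Q_0v_0,Q_1v_1\circ Q_2v_2\ra$. The tensor $F_4$ lies in the closed convex hull of the forms
\[
\big\la Q_0v_0\circ Q_1v_1,\;Q\,(Q_2v_2\circ Q_3v_3)\big\ra
\]
and of those obtained by permuting $v_0,\dots,v_3$. Here $Q$ and all $Q_j$ range over $\cQ$.
\end{lemma}

\begin{proof}
Consider the equation
\[
dx_t=\big(y-x_t+P\psi'(x_t)\big)dt+\sqrt2\,P^{1/2}dW_t,\qquad x_0=y,
\]
driven by a Brownian motion $W$. In the variable $u$ it is the Langevin equation of a uniformly convex potential. Hence $\E\psi'(x_t)\to w$ as $t\to\infty$.

Let $D_t=\diag\psi''(x_t)$, and let $\Phi_{t,r}$ solve $\partial_t\Phi_{t,r}=-(I-PD_t)\Phi_{t,r}$, $\Phi_{r,r}=I$. Expand $\Phi_{t,r}$ in time-ordered products of the matrices $PD$. By \eqref{kappa}, the term of order $j$ in $e^{\kappa(t-r)/2}\Phi_{t,r}$ has norm at most
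\[
e^{-(1-\kappa/2)(t-r)}\frac{((1-\kappa)(t-r))^j}{j!}\le\Big(\frac{1-\kappa}{1-\kappa/2}\Big)^j .
\]
For fixed $j$ these terms form a local family. Therefore all the matrices $e^{\kappa(t-r)/2}\Phi_{t,r}$ lie in one deterministic local family. The same is then true of
\[
M_t:=\partial_yx_t=\Phi_{t,0}+\int_0^t\Phi_{t,r}\,dr .
\]

The next two derivatives of $x_t$ in $y$ are
\[
x^{(2)}_t[v_1,v_2]=\int_0^t\Phi_{t,r}P\xi_r\,dr,\qquad
x^{(3)}_t[v_1,v_2,v_3]=\int_0^t\Phi_{t,r}P\zeta_r\,dr,
\]
where
\begin{align*}
\xi_r&=\psi'''(x_r)\circ M_rv_1\circ M_rv_2,\\
\zeta_r&=\psi^{(4)}(x_r)\circ M_rv_1\circ M_rv_2\circ M_rv_3+\sum_{\rm cyclic}\psi'''(x_r)\circ M_rv_1\circ x_r^{(2)}[v_2,v_3].
\end{align*}
The first three derivatives of $\psi'(x_t)$ are $D_tM_t$, $\xi_t+D_tx_t^{(2)}$ and $\zeta_t+D_tx_t^{(3)}$. Pair the last two with $v_0$ and move the outer matrix onto $v_0$ by transposition. The result is an integral of forms of the stated types against a measure of bounded mass. For example, the cyclic terms have $Q$ equal to a multiple of $\diag\psi'''(x_r)\,\Phi_{r,r'}P\diag\psi'''(x_{r'})$. Constants are absorbed by enlarging the family.

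One more differentiation shows that the fourth derivative of $\psi'(x_t)$ is bounded uniformly in $t$ and $y$; this uses the bound on $U^{(5)}$. By the Arzel\`a--Ascoli theorem, the first three derivatives of $\E\psi'(x_t)$ converge to $G$, $F_3$ and $F_4$. Taking closed convex hulls completes the proof.
\end{proof}

Fix this family $\cQ$, enlarged to contain identity matrices and transposes. Let $\eps_n$ be the corresponding sequence from Lemma \ref{diffuse}. By Lemma \ref{trees}, the contractions $F_3[v]$, $F_3[B]$ and $F_4[B]$ are limits of averages of expressions
\begin{equation}\label{contr}
Q_1\diag(Qv)Q_2;\qquad Qz;\qquad Q_1\diag(Qz)Q_2\ \hbox{ or }\ Q_1\big(Q\circ(Q'BQ'')\big)Q_2,
\end{equation}
respectively. Here $z$ is the vector of diagonal entries of $Q'BQ''$. Hence
\begin{equation}\label{cum}
\|F_3[v]\|_2\le C\|v\|,\qquad\|F_3[B]\|+\|F_4[B]\|_2\le C|B|_\cQ .
\end{equation}

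By \eqref{Gbounds}, $F(A,\cdot)$ has a unique minimiser $y(A)$. Put
\[
\Gamma(A)=F(A,y(A)),\qquad\Sigma(A)=G(A,y(A))^{-1}-A .
\]
The matrix $\Sigma(A)$ is the self-energy. Under direct sums $\Gamma$ is additive, and $y(\cdot)$ and $\Sigma(\cdot)$ split into blocks.

\begin{lemma}\label{self}
We have $cI\le\Sigma(A)\le2I$ on $\cA$, where $c>0$ may depend on $\beta$. If $A$ and $A+B$ belong to $\cA$, then
\[
\|y(A+B)-y(A)\|+\|\Sigma(A+B)-\Sigma(A)\|_2\le C|B|_\cQ .
\]
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{Gbounds}, and so does the lower bound if $\inf U''>0$.

Otherwise $\mu$ is bounded and $A\ge cI$. At the minimiser $\E_*\psi'(x_i)=0$, and the variance of $x_i$ is bounded. As $\psi'$ is bi-Lipschitz, $\E_*x_i^2\le C$, and thus $\E_*U''(x_i)\ge c$. For $E=\diag U''(x_i)$ we have $(A+E)^{-1}\le A^{-1}-cA^{-1}EA^{-1}$. So \eqref{Gbounds} gives $G\le A^{-1}-cA^{-2}\le(A+cI)^{-1}$, as required.

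Now follow the minimiser along $A+tB$. Since $w=0$, \eqref{flow} gives
\[
\dot y=\tfrac12G^{-1}F_3[B],\qquad
\dot\Sigma=-G^{-1}\dot GG^{-1}-B=G^{-1}\big(\tfrac12F_4[B]-F_3[\dot y]\big)G^{-1}.
\]
It remains to apply \eqref{cum}.
\end{proof}

\subsection{The modified symbol}

\begin{lemma}\label{bulk}
There are a number $m=m(\beta)$ and an even function $S$, with $c\le S\le2$, such that
\[
\|y(A_n)-m\one\|^2+\|\Sigma(A_n)-T_n(S)\|_2^2+\omega_n(S)\le C\eps_n .
\]
\end{lemma}

\begin{proof}
Repeat $\Sigma(A_n)$ along the diagonal to obtain an $n$-periodic operator $Y_n$ on $\ell^2(\Z)$. Identify a periodic operator $Y$ with the periodic $\ell^2$-valued function $i\mapsto(Y_{i+l,i})_{l\in\Z}$. Let $\|Y\|_{\rm av}$ be the root mean square of this function over a period. By Lemma \ref{self},
\begin{equation}\label{per}
\|Y_{kn}-Y_n\|_{\rm av}^2\le C\eps_n/n\qquad\hbox{for all }k,
\end{equation}
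and the right side tends to $0$. Passing through common multiples, we see that $(Y_n)$ is Cauchy. So are the means $\overline Y_n$.

Each $\overline Y_n$ is an average of translates of $Y_n$, hence a convolution with an even symbol taking values in $[c,2]$. These symbols converge in $L^2$ to a function $S$ of the same kind. Functions with coprime periods are uncorrelated, so
\[
\|Y_n-\overline Y_n\|_{\rm av}\le\|Y_n-Y_{n+1}\|_{\rm av}\to0 .
\]
Thus $Y_n\to L(S)$. Let $k\to\infty$ in \eqref{per}, and note that
\[
n\|Y_n-L(S)\|_{\rm av}^2=\|\Sigma(A_n)-T_n(S)\|_2^2+\omega_n(S).
\]
The same argument applies to the periodic repetition of $y(A_n)$.
\end{proof}

Define $g=1/S$ and $\rho=1+g$, so that $\nu+g=\mu+\rho$. By Lemma \ref{bulk} and \eqref{calculus},
\begin{equation}\label{gsmall}
\|\Sigma(A_n)-T_n(g)^{-1}\|_2^2+\omega_n(g)\le C\eps_n .
\end{equation}
Also, Lemmas \ref{diffuse} and \ref{gauss}(a) give
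\begin{equation}\label{small}
\eps_n\le C\sqrt{\eps_nd_n}=o(\cI_n)+O(1).
\end{equation}

\begin{proposition}\label{Psi}
Put $\Psi_n=\Gamma(A_n)+\frac12\log D_n(\mu+\rho)-\frac12\log D_n(\nu)$. There is a real $q$ such that $|\Psi_n-nq|\le C\sqrt{\eps_nd_n}$.
\end{proposition}

\begin{proof}
Let $B=B_{n,k}$, $A^t=A_n^{\oplus k}+tB$ and $N=T_n(g)^{\oplus k}$. By \eqref{flow}, the function $\Gamma(A^t)+\frac12\log\det(I+NA^t)$ has derivative
\[
\tfrac12\tr B\Big[(A^t+N^{-1})^{-1}-(A^t+\Sigma(A^t))^{-1}\Big].
\]
By \eqref{cut}, Lemma \ref{self} and \eqref{gsmall}, its absolute value is at most
\[
C\|B\|_2\,\|\Sigma(A^t)-N^{-1}\|_2\le Ck\sqrt{\eps_nd_n}.
\]
The function equals $k\Psi_n$ at $t=0$. By \eqref{uncut} and \eqref{gsmall}, it equals $\Psi_{kn}+O(k\sqrt{\eps_nd_n})$ at $t=1$. Hence
\[
\Big|\frac{\Psi_{kn}}{kn}-\frac{\Psi_n}n\Big|\le\frac{C\sqrt{\eps_nd_n}}n\qquad\hbox{for all }k.
\]
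The right side tends to $0$, so $\Psi_n/n$ is Cauchy. Call its limit $q$ and let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
In case (E) take $\beta=0$. Then $F(A,\cdot)$ is even, so $y(A)=y_n=0$, $m=0$ and $F(A_n,y_n)=\Gamma(A_n)$.

In case (N) we first choose $\beta$. Indicating the dependence on it by a superscript, we have
\[
F^\beta(A,y)=F^0(A,y-\beta P\one)-\beta\la\one,y\ra+\tfrac12\beta^2\la\one,P\one\ra .
\]
Differentiating the equation for the minimiser gives $\partial_\beta y(A)=(P+G^{-1})\one=(I+\Sigma(A))\one$. So the difference quotients of $m(\beta)=\lim\la\one,y(A_n)\ra/n$ lie in $[1,3]$. Put $a_0=1/(1+\sigma^2)$. We can then fix $\beta$ with $m(\beta)=(1-a_0)\beta$. Set $b=a_0\beta$, so that $m=b\sigma^2$.

The vector $\tau_n=(\sigma^2I-T_n(\mu))\one$ has entries $t_i+t_{n-1-i}$. From $T_n(\nu)\one=a_0^{-1}\one-\tau_n$ we get
\begin{equation}\label{Aone}
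A_n\one=a_0(\one+A_n\tau_n),\qquad
\la\one,A_n\one\ra=a_0n-a_0^2(V_n-\sigma^2n)+a_0^2\la\tau_n,A_n\tau_n\ra .
\end{equation}
Therefore $y_n=m\one-bA_n\tau_n$, and \eqref{XiF} becomes
\begin{equation}\label{XiF2}
\log\Xi_n=\frac{\beta m}2\,n+\frac{b^2}2(V_n-\sigma^2n)-\frac{b^2}2\la\tau_n,A_n\tau_n\ra-\frac12\log D_n(\nu)+F(A_n,y_n).
\end{equation}
By \eqref{Gbounds} and Lemma \ref{bulk},
\begin{equation}\label{nearmin}
0\le F(A_n,y_n)-\Gamma(A_n)\le C\|y_n-y(A_n)\|^2\le C\Big(\eps_n+\sum_{k<n}t_k^2\Big).
\end{equation}
In both cases, Proposition \ref{Psi} and \eqref{small} now give \eqref{expansion} and the bound on $R_n$, with
\[
\rB_0=q+\tfrac12\beta m-\tfrac12\int\log(f+\rho).
\]

To see that $n^{-1}\log\Xi_n\to\rB_0$, it remains to show in case (N) that
\begin{equation}\label{tsmall}
\sum_{k<n}t_k^2=o(n).
\end{equation}
The differences $t_k-t_{k+l}=r_{k+1}+\dots+r_{k+l}$ are Fourier coefficients of $f$ times a sum of $l$ exponentials. Thus $\sum_k(t_k-t_{k+l})^2\le l\|f\|_\infty^2$. Let $\bar t_k$ be the average of $t_{k+l}$ over $0\le l<\eta n$. Then $\sum_k(t_k-\bar t_k)^2\le\eta n\|f\|_\infty^2$. On the other hand, $\max_{k<n}|\bar t_k|\to0$, because $\sum_{k<N}t_k=o(N)$ by \eqref{tk}. As $\eta>0$ is arbitrary, \eqref{tsmall} follows.

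The last assertion of (i) follows from \eqref{compare}, \eqref{gsmall} and \eqref{small}.
\end{proof}

\subsection{WE rates}\label{WE}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
By \eqref{nearmin} and \eqref{tsmall}, $y_n\approx y(A_n)$. Evaluate $w$ and $G$ at $(A_n,y_n)$. Then \eqref{Gbounds}, \eqref{cum} and Lemma \ref{bulk} give
\[
w\approx0,\qquad G\approx(A_n+\Sigma(A_n))^{-1}\approx T_n\Big(\frac1{a+S}\Big),\qquad
\frac1{a+S}=\frac{(1+f)(\rho-1)}{f+\rho}.
\]
Substituting this in \eqref{moments} gives the stated mean and covariance.

If $\log f$ is integrable, then
\[
\frac{2H^{\rm w}_n}{\Xi_n}=n\log2\pi+\log D_n(\mu)+\E_*\la x,T_n(\mu)^{-1}x\ra .
\]
We have $T_n(\mu)^{-1}P_n=A_n$ and $\E_*x=P_n(\beta\one+w)$. So the last term equals
\[
\tr A_n(I+GP_n)+\la\beta\one+w,A_nP_n(\beta\one+w)\ra
=n\int\frac\rho{f+\rho}+nb^2\sigma^2+o(n),
\]
where we used $A_n\one\approx a_0\one$ in case (N). This proves (iii) under (S). The assertion is unaffected by rescaling $X$.

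Now return to an original pair satisfying (W). Put $L_n=I-sT_n(\mu)^{-1}$, so that $\frac12I\le L_n\le I$. The weight depends only on $\mathbf X$. So, after weighting, the conditional law of the corresponding string $\mathbf X'$ given $\mathbf X$ is still $N(L_n\mathbf X,sL_n)$. Consequently
\[
\E_*\mathbf X=L_n^{-1}\E_*\mathbf X',\qquad\Cov_*\mathbf X=L_n^{-1}(\Cov_*\mathbf X')L_n^{-1}-sL_n^{-1}.
\]
Lemma \ref{strong}, applied to $\mu/s$, gives $T_n(\mu)^{-1}\approx T_n(1/f)$. In case (N) we also have $T_n(\mu)^{-1}\one\approx\sigma^{-2}\one$, by \eqref{tsmall}. Insert the result already proved for $\mathbf X'$. With $\rho=\rho'-s$, this gives $\E_*\mathbf X\approx b\sigma^2\one$ and $\Cov_*\mathbf X\approx T_n(f\rho/(f+\rho))$. Covariance matrices are non-negative, so $\rho\ge0$. Since $T_n(\mu)^{-1}$ is bounded, the formula for $h$ follows.
\end{proof}

\section{Secondary rates}

\subsection{A general statement}

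We keep the normalisation of Section \ref{reduction} and the value of $\beta$ chosen above.

\begin{proposition}\label{conv}
Assume \eqref{T}. Suppose that {\rm(E)} holds, or that {\rm(N)} holds with $\sum t_k^2<\infty$. Then $\exp F(A_n,y_n)$ is purely exponential.
\end{proposition}

\begin{proof}
Put $\ell_n=F(A_n,y_n)$ and $u_n=\ell_{2n}-2\ell_n$. By Section 4, $\ell_n/n$ has a limit $q'$. Hence
\[
\ell_n-nq'=-\sum_{j\ge0}2^{-j-1}u_{2^jn},
\]
and it suffices to prove that $u_n$ converges.

\emph{Step 1: uniform bounds.} By \eqref{T}, $d_n$ is bounded, and so is $\eps_n$. For an interval $J$ let $y_J$ be the translate of $y_{|J|}$. In case (E) it vanishes. In case (N) we have $y_n-m\one=-bA_n\tau_n$. By Lemma \ref{strong}, up to $o(1)$ in $\ell^2$, this vector is the sum of the fixed sequence $-bA_{[0,\infty)}(t_k)_{k\ge0}$, attached to the left end, and of its mirror image, attached to the right end.

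Cut an interval $\Lambda$ into at most four blocks and form the pair $(\bigoplus A_J,\bigoplus y_J)$. Let $(A,y)$ be any convex combination of such pairs. Then $\|A-A_\Lambda\|_2\le C$ by \eqref{cut}, and $\|y-m\one\|\le C$. Lemmas \ref{self} and \ref{bulk} give $\|y-y(A)\|\le C$. Thus $\|w\|\le C$ at all these points.

\emph{Step 2: reduction to finitely many entries.} On $[-n,n)$, let $(A_n^t,y_n^t)$ run linearly from the pair cut at $0$ to the uncut pair. Denote the direction of this segment by $(B^{(n)},v^{(n)})$, with $B^{(n)}=\Delta^{(n)}+\Theta^{(n)}$. By \eqref{flow},
\begin{equation}\label{un}
u_n=\int_0^1\Big(\la v^{(n)},w\ra-\tfrac12\tr B^{(n)}G-\tfrac12\la w,B^{(n)}w\ra\Big)dt .
\end{equation}
The vectors $v^{(n)}$ converge in $\ell^2$, because the contributions of the outer ends cancel. The matrices $B^{(n)}$ converge entrywise by Lemma \ref{strong}. Moreover,
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\sum_{|i|>R}\Delta^{(n)}_{ii}=0 .
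\]
Indeed, sites far from $-n$, $0$ and $n$ are covered by \eqref{cut} and \eqref{T}. At a fixed distance $j$ from an outer end, the entry is $(A_{2n})_{jj}-(A_n)_{jj}$, which tends to $0$.

Let $\Pi$ be the projection onto $[-R,R]$. Positivity of $\Delta$ and \eqref{cut} give
\[
\|\Delta-\Pi\Delta\Pi\|_{\rm trace}^2\le4\tr\Delta\sum_{|i|>R}\Delta_{ii},\qquad
\|\Theta-\Pi\Theta\Pi\|_2^2\le2\sum_{|i|>R}\Delta_{ii}.
\]
The matrix $G$ is bounded in operator norm. Its off-diagonal blocks are bounded in Hilbert--Schmidt norm: they vanish at $t=0$, and $\|\dot G\|_2\le C$ by \eqref{flow} and \eqref{cum}. So we may replace $B^{(n)},v^{(n)}$ in \eqref{un} by $\Pi B^{(n)}\Pi,\Pi v^{(n)}$, with an error that vanishes as $n\to\infty$ and then $R\to\infty$. By dominated convergence, it is enough to show that each fixed entry of $w$ and $G$ at $(A^t_n,y^t_n)$ converges, for fixed $t$.

\emph{Step 3: convergence of the entries.} Let $n'>n$. Extend $(A_n^t,y_n^t)$ to $[-n',n')$ by adding the blocks $J=[-n',-n)$ and $J=[n,n')$, with their pairs $(A_J,y_J)$, as direct summands. This does not change the entries in question. Join the extended pair to $(A^t_{n'},y^t_{n'})$ by a segment with direction $(E,v)$. Step 1 applies along this segment, so $\|E\|_2$, $\|v\|$ and $\|w\|$ are bounded.

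Let $n\to\infty$, with any choice of $n'>n$. Then $E\to0$ strongly by Lemma \ref{strong}, and $v\to0$ entrywise. Hence $v-Ew\to0$ entrywise.

Consider sequences of vectors or matrices that are bounded in $\ell^2$ or Hilbert--Schmidt norm and tend to $0$ entrywise. This property is preserved under multiplication by members of a local family, uniformly over the family, because their rows and columns have uniformly small tails. It is also preserved by the other operations in \eqref{contr}. By \eqref{flow}, each fixed entry of $\dot w$ and $\dot G$ tends to $0$ uniformly along the segment. So the entries form Cauchy sequences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
By Lemma \ref{tight}, Proposition \ref{conv} applies. The sequence $D_n(\nu)$ is purely exponential. In case (N), $\la\tau_n,A_n\tau_n\ra$ converges by Lemma \ref{strong}: the contributions of the two ends converge, and the cross term tends to $0$. By \eqref{compare} and \eqref{gsmall}, the monotone sequence $\cI_n(\mu+\rho)$ is bounded. Now \eqref{XiF} in case (E), or \eqref{XiF2} in case (N), shows that $R_n$ converges.
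\end{proof}

\subsection{The two criteria}

\begin{proof}[Proof of Theorem \ref{even}]
The stated spectral condition is equivalent to boundedness of $\cI_n$. If it holds, apply Theorem \ref{main}(ii). If not, Theorem \ref{main}(i) gives the displayed asymptotics. In that case $\Xi_n$ is not purely exponential, since the only possible $\lambda$ is $e^{\rB_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{series}]
By Lemma \ref{gauss}(a), $\cI_n$ is bounded if and only if $\sum kr_k^2<\infty$.

Suppose the three series converge. By \eqref{tk}, $V_n-\sigma^2n$ converges. So Theorem \ref{main}(ii) gives the conclusion for every admissible $\vp$, including the last two in \eqref{three}. For $\vp=e^{cx+c'}$ it follows from $\log\Xi_n=c'n+c^2V_n/2$. If $\operatorname{ess\,inf}f>0$, these cases exhaust the log-concave WFs.

Conversely, suppose that $\Xi_n$ is purely exponential for the WFs in \eqref{three}. The first shows that $V_n-\sigma^2n$ converges for some $\sigma^2$. So $\sum t_k$ converges, $t_k\to0$ and $t_k=\sum_{j>k}r_j$. The second shows that $\cI_n$ is bounded. The third then shows that $\la\one,A_n\one\ra-cn$ converges for some real $c$. By \eqref{Aone} and \eqref{tsmall}, $c=a_0$ and $\la\tau_n,A_n\tau_n\ra$ is bounded. As $A_n\ge(1+\|f\|_\infty)^{-1}I$, the sums $\sum_{i<n}(t_i+t_{n-1-i})^2$ are bounded. Fatou's lemma gives $\sum t_i^2<\infty$.
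\end{proof}

\subsection{The case of fractional Gaussian noise}

Condition \eqref{T} can hold even when $\cI_n\to\infty$. The correction is then determined up to a convergent term. Here is an example in which it does not depend on the WF.

\begin{theorem}
Let $X$ be fractional Gaussian noise with Hurst index $\frac12+\alpha$, where $0<\alpha<\frac12$. Let $\vp$ be even and admissible. Then, for some $K,\lambda>0$,
\[
\Xi_n\sim K\,n^{-\alpha^2/2}\lambda^n .
\]
In particular, this holds for $\mathbb P(\max_{0\le j<n}|X_j|\le u)$, for each $u>0$.
\end{theorem}

\begin{proof}
The spectral density is a constant multiple of
\[
|1-e^{\mathrm i\theta}|^2\sum_{j\in\Z}|\theta+2\pi j|^{-2-2\alpha}.
\]
So $f=|1-e^{\mathrm i\theta}|^{-2\alpha}e^V$ with $V\in C^2$, and $s=\frac12\min f>0$. By \cite[Theorem 1.1]{DIK}, for a symbol of this form, $n^{-\alpha^2}D_n(f)$ is purely exponential provided that $\sum|k|^p|V_k|<\infty$ for some $p>1$. This holds for $V\in C^2$.

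We check \eqref{T} for any multiple $\nu\ge1$ of $f+z$, where $z>-s$ is a constant. The function $a=1/\nu$ is smooth away from $0$, and $|a^{(l)}(\theta)|\le C|\theta|^{2\alpha-l}$ for $l\le2$. A smooth dyadic decomposition and two integrations by parts show that its Fourier coefficients are $O(|j|^{-1-2\alpha})$. Let $E_k$ be the part of its Fourier series with $|j|>k$. Then
\[
\|E_k\|_\infty\le Ck^{-2\alpha},\qquad\int|E_k|^2\le Ck^{-1-4\alpha}.
\]
Splitting the integral at $|\theta|=1/k$ gives $\int|E_k|^2d\nu\le Ck^{-1-2\alpha}$. By the proof of Lemma \ref{strong}, this bounds $\delta_\Lambda(i)$ when $[i-k,i+k]\subset\Lambda$. The bound is summable in $k$, and \eqref{T} follows.

Proposition \ref{conv} and \eqref{XiF}, after the reduction of Section \ref{reduction}, now show that $\Xi_nD_n(f+z)^{1/2}$ is purely exponential for some $z>-s$. Next, take any $z>-s$. Apply the same two statements to the spectral density $(f-s)/(z+s)$ and the WF $e^{-\eta x^2/2}$, where $0<\eta\le\frac12$. They show that $D_n(f+z)/D_n(f+z')$ is purely exponential for all sufficiently large $z'$. Comparing with the case $z=0$, we find that $D_n(f+z)/D_n(f)$ is purely exponential. The theorem follows.
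\end{proof}

\begin{thebibliography}{99}

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} {\bf22} (1976), 366--389.

\bibitem{BD} W. Bryc and A. Dembo. On large deviations of empirical measures for stationary Gaussian processes. \emph{Stochastic Process. Appl.} {\bf58} (1995), 23--34.

\bibitem{DIK} P. Deift, A. Its and I. Krasovsky. On the asymptotics of a Toeplitz determinant with singularities. arXiv:1206.1292.

\bibitem{DV} M.~D. Donsker and S.~R.~S. Varadhan. Large deviations for stationary Gaussian processes. \emph{Comm. Math. Phys.} {\bf97} (1985), 187--210.

\bibitem{FFM} N.~D. Feldheim, O.~N. Feldheim and S. Mukherjee. Persistence and ball exponents for Gaussian stationary processes. arXiv:2112.04820.

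\bibitem{GI} B.~L. Golinskii and I.~A. Ibragimov. On Szeg\H o's limit theorem. \emph{Math. USSR Izv.} {\bf5} (1971), 421--444.

\bibitem{HS} B. Helffer and J. Sj\"ostrand. On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.} {\bf74} (1994), 349--409.

\bibitem{I} I.~A. Ibragimov. A theorem of Gabor Szeg\H o. \emph{Mat. Zametki} {\bf3} (1968), 693--702.

\bibitem{LW} J.~M. Luttinger and J.~C. Ward. Ground-state energy of a many-fermion system. II. \emph{Phys. Rev.} {\bf118} (1960), 1417--1427.

\bibitem{NS} A. Naddaf and T. Spencer. On homogenization and scaling limit of some gradient perturbations of a massless free field. \emph{Comm. Math. Phys.} {\bf183} (1997), 55--84.

\bibitem{Si} B. Simon. The sharp form of the strong Szeg\H o theorem. arXiv:math/0402110.

\bibitem{Si2} B. Simon. \emph{Orthogonal Polynomials on the Unit Circle. Part 1: Classical Theory.} Amer. Math. Soc., Providence, 2005.

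\bibitem{SS} Y. Suhov and I. Stuhl. Weighted information and entropy rates. arXiv preprint, December 2016.

\bibitem{W} M.~J.~G. Weber. On small deviations of stationary Gaussian processes and related analytic inequalities. arXiv:1104.2786.

\end{thebibliography}

\end{document}
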